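# The Exact Cost of $(\epsilon,\delta)$-optimal Stopping in Bayesian Optimization with an Unknown Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret-based stopping criteria for Bayesian optimization (BO) are computed from the noise level $\sigma$, a tail bound on the Lipschitz constant of the objective, and the kernel of its Gaussian process (GP) prior. We ask what stopping costs when the kernel is removed from this list, so that one rule must be $(\epsilon,\delta)$-optimal for every stationary GP obeying the tail bound. Suppose the true kernel is squared exponential (SE), or Matérn with $\nu>2$. As $\epsilon\to0$ and then $\delta\to0$, we show that the least expected number of evaluations is asymptotic to
$$\frac{\bar m}{\lambda_*}\,\frac{\sigma^2}{\epsilon^2}\,\log\frac1\epsilon\,\log\frac1\delta .$$
Here $\bar m$ is the expected number of coordinates of the maximizer that are off the boundary, and $\lambda_*$ is a universal constant defined by a Brownian optimal stopping problem. A single rule attains this value for all such kernels. Without stationarity the cost is $\Omega(\epsilon^{-2-d/2})$, and without the tail bound no valid rule terminates almost surely.

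## 1 Introduction

Bayesian optimization uses noisy evaluations and a GP prior to approach the problem
$$\underset{x\in D}{\text{maximize}}\ f(x),\qquad D=[0,1]^d. \tag{1}$$
Wang, Wang and Wei (2026) terminate GP-UCB once a computable bound on the instantaneous regret falls below $\epsilon$. The last query is then $\epsilon$-optimal with probability $1-\delta$. Their bound takes as input the noise level $\sigma$, two constants $a,b$ controlling the Lipschitz constant of $f$, and the kernel. The constants $a,b$ enter only through logarithms, but the kernel matters greatly. On their six-dimensional Matérn problems, the success rate is 100% with the true hyperparameters and 60–72% with estimated ones, against a target of 95%. How many evaluations does stopping take if $\sigma$, $a$ and $b$ are all that is known?

Earlier work lies on either side of this question. The posterior criterion of Wilson (2024) presumes a correct model. Berkenkamp et al. (2019) and Wang (2026) obtain regret guarantees when finitely many kernel parameters are unknown. Tavory and Cohen (2026) use e-values to certify near-optimality when a finite list of GP confidence envelopes contains a valid one. Certified Lipschitz optimization needs no prior at all (Bachoc et al., 2021; de Montbrun and Gerchinovitz, 2024; Zhao, 2026). However, it must inspect each of the $\epsilon^{-d/2}$ cells of width $\epsilon$ around a quadratic maximum, at a noisy cost of about $\epsilon^{-2-d/2}$. This is the best guarantee we know of in the literature that covers all stationary kernels with a given Lipschitz tail.

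We show that stationarity replaces the number of these cells by its logarithm, and we find the leading constant. Our contributions are the following.

- We construct a rule that is valid for every stationary kernel with the given tail and has the cost displayed in the abstract (Theorem 3.3).
- We prove that no valid rule has a smaller leading constant, even at a single kernel for which it was tuned (Theorem 3.5).
- We show that neither stationarity nor knowledge of the tail can be dropped (Theorem 3.6).

Several tools are borrowed. Higher-order differences are a standard measure of the roughness of a GP (Istas and Lang, 1997). Self-similarity plays a role in adaptive confidence bands like the one stationarity plays here (Giné and Nickl, 2010). Our test inverts the normal mixture of Robbins (1970), and $\lambda_*$ has the form of a Gittins (1979) index. The lower bound ends with the change of measure of Chernoff (1959); see Degenne and Serré (2026) for a recent general treatment. The main work is to reduce the class of all stationary kernels, from both sides, to the same scalar problem.

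## 2 Background

### 2.1 Gaussian Processes

A continuous stationary kernel has the form $k(x-x')=\int e^{i\omega\cdot(x-x')}S(d\omega)$ for a finite symmetric spectral measure $S$. Splitting $S$ into symmetric pieces splits $f\sim GP(0,k)$ into independent stationary GPs. We define the *roughness at scale $h$* by
$$V(h)=\int\min(1,h\|\omega\|_\infty)^6\,S(d\omega).$$
It is nondecreasing in $h$.

### 2.2 Stopping Rules

A *rule* chooses points $x_t\in D$ sequentially, possibly at random. It observes $y_t=f(x_t)+\xi_t$, where the $\xi_t$ are i.i.d. $\mathcal N(0,\sigma^2)$ and $\sigma>0$ is known. At a stopping time $\tau$ it returns $\hat x\in D$. Write $f^*=\max_D f$. The rule is *valid* for a class $\mathcal K$ of kernels if
$$\mathbb P_k\big(\tau<\infty,\ f^*-f(\hat x)>\epsilon\big)\le\delta\qquad\text{for every }k\in\mathcal K .$$

### 2.3 Analytic Settings

The following is the assumption on the prior made by Wang, Wang and Wei (2026).

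**Assumption 2.1.** The objective is $f\sim GP(0,k)$ with $k(x,x)=1$. Its Lipschitz constant on $D$ in the 1-norm satisfies $\mathbb P(\operatorname{Lip}f>L)\le da\,e^{-L^2/b^2}$ for all $L>0$.

Let $\mathcal G(a,b)$ be the class of these kernels, and let $\mathcal S(a,b)$ consist of its stationary members. We require validity on all of $\mathcal S(a,b)$, and we measure cost at regular kernels.

**Definition 2.2.** A stationary kernel with $k(0)=1$ is *regular* if $S$ has a density and $\int\|\omega\|^{4+4\alpha}S(d\omega)<\infty$ for some $\alpha\in(0,1/2)$.

The SE kernel and the Matérn kernels with $\nu>2$ are regular, for any length scales. For a regular kernel we use three standard facts.

- The norm $\|f\|_{C^{2,\alpha}}$ has a Gaussian tail, by the theorems of Kolmogorov and Fernique.
- The maximizer $x^*$ is almost surely unique (Kim and Pollard, 1990, Lemma 2.6).
- Almost surely, the restriction of $f$ to each face of $D$ has only nondegenerate critical points, none on the boundary of that face (Adler and Taylor, 2007, Corollary 11.3.2).

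The spectral density supplies the nondegeneracy that the last two results require. Call coordinate $i$ *free* if $0<x_i^*<1$. By Taylor's theorem and compactness, there is almost surely a $c_f>0$ with
$$f^*-f(x)\ge c_f\Big(\sum_{i\text{ free}}|x_i-x_i^*|^2+\sum_{i\text{ not free}}|x_i-x_i^*|\Big)\qquad\text{for all }x\in D. \tag{2}$$
Let $m(f)$ be the number of free coordinates. Put $p_m=\mathbb P_k(m(f)=m)$ and $\bar m=\sum_m mp_m$. The prior has full support in $C(D)$, so $p_d>0$.

Throughout, $\ell=\log(1/\epsilon)$ and $K=\lceil\log\ell\rceil$. Unless stated otherwise, asymptotic notation refers to $\epsilon\to0$ with all other parameters fixed. The constant $C$ may change from line to line.

## 3 Stopping Criteria

The obstacle to stopping is a faint, rapidly oscillating component of $f$. About $\epsilon^{-m/2}$ cells of width $\epsilon$ are nearly optimal, where $m=m(f)$. A component of standard deviation $s$ therefore raises the maximum by about $s\sqrt{m\ell}$, and a valid rule must exclude $s\approx\epsilon/\sqrt{m\ell}$. By stationarity, it can look for this component anywhere in $D$.

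### 3.1 A Stopping Rule That Does Not Use the Kernel

The rule uses a crude probe at coarse accuracies and a sharp test at the final accuracy.

**The probe.** The procedure $\mathrm{Probe}(h,v,\gamma)$ draws $u$ uniformly from $[0,h/3]^d$ and repeatedly measures
$$\Delta_uf=f(3u)-3f(2u)+3f(u)-f(0).$$
Each measurement takes four evaluations and has noise variance $20\sigma^2$. Put $q=c_0\gamma^4\sqrt v$. The probe *passes* at the first $n\le\epsilon^{-3}$ at which the sum of the first $n$ measurements has absolute value at most $nq/2-20\sigma^2\log(2/\gamma)/q$. If there is no such $n$, it *fails*.

**Lemma 3.1.** *The following hold for a small absolute constant $c_0>0$.*

*(i) For every stationary kernel with $V(h)>v$, the probe passes with probability at most $\gamma$.*

*(ii) Fix $f$ and $u$ with $|\Delta_uf|\le q/4$. If $160\sigma^2q^{-2}\log(2/\gamma)\le n\le\epsilon^{-3}$, the probe passes within $n$ measurements with probability at least $1-2e^{-nq^2/(2560\sigma^2)}$.*

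**Optimization Subproblem Formulation.** For a standard Brownian motion $B$, define
$$\Psi(t,y)=\frac12\log(1+t)-\frac{y^2}{2(1+t)},\qquad \lambda_*=\sup_T\frac{\mathbb E\,\Psi(T,B_T)}{\mathbb E\,T}. \tag{3}$$
The supremum is over bounded stopping times of $B$ with $\mathbb ET>0$. The function $\Psi$ is the log-likelihood ratio of zero drift against a random $\mathcal N(0,1)$ drift. Thus $\lambda_*$ is the best rate at which repeated evaluation of one point yields evidence that nothing is hidden there. The bound $\Psi\le t/2$ and the choice $T\equiv2$ give
$$2\le1/\lambda_*<9.3 .$$

**The test.** Fix $\eta\in(0,1)$ and a bounded stopping time $T_\eta$ whose ratio in (3) exceeds $\lambda_*/(1+\eta)$. Two constants $t_\eta$ and $n_\eta$, depending only on $d$ and $\eta$, are chosen in Appendix A.3. Put $w=\sqrt\epsilon/\ell$. The procedure $\mathrm{Test}(s,\gamma)$ sets $\rho=s^2/\sigma^2$, starts with score zero, and runs at most $K$ batches of the following form.

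1. Average $\lceil t_\eta/\rho\rceil$ new evaluations at each of the *base points* $0,we_1,\dots,we_d$. Let $\hat p$ be the affine interpolant of these averages.
2. Do the following $n_\eta$ times.
   - Draw $X$ uniformly from $[0,w]^d$, and draw a uniform sign $\varsigma$.
   - From repeated evaluations $y_1,y_2,\dots$ at $X$, form $Y_{n\rho}=\varsigma\sqrt\rho\sum_{i\le n}(y_i-\hat p(X))/\sigma$. Join these values by independent Brownian bridges.
   - Stop at $T=T_\eta(Y)$ and add $\Psi(T,Y_T)$ to the score.

The test passes as soon as a batch ends with score at least $\log(1/\gamma)$. Each path $Y$ is conditionally a Brownian motion with drift $\varsigma(f(X)-\hat p(X))/s$, and it costs $\lceil T/\rho\rceil$ evaluations. The next lemma implies that an inaccurate $\hat p$ cannot invalidate the test.

**Lemma 3.2.** *Let $c\in\mathbb R$, and let $Y$ be a Brownian motion with an independent drift of law $\frac12\mathcal N(c,1)+\frac12\mathcal N(-c,1)$. Then $\mathbb Ee^{\Psi(T,Y_T)}\le1$ for every bounded stopping time $T$ of $Y$.*

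**The rule.** Level-$j$ *cells* are the closed dyadic cubes of side $h_j=2^{-j}$. Let $I_j$ be tensor-product quadratic interpolation on the $3^d$ equispaced *nodes* of each cell. Put $\epsilon_j=h_j^2$. Let $J$ be the largest integer with $\epsilon_J\ge K\epsilon$, and let $j_0=\lceil\sqrt J\rceil$. Let $\mathbb D\subset D$ be the grid of spacing $1/\lceil\ell^2/\epsilon\rceil$, and put
$$s_m=\frac{\epsilon}{(1+2\eta)\sqrt{(m+2\eta)\ell}} .$$
*Grid search* averages $\lceil\ell^2\epsilon^{-2}\rceil$ evaluations at every point of $\mathbb D$, returns the best point, and ends the run. The constants $c_1$ and $C_1$ below depend only on $d$.

**Algorithm 1** (BO with stopping for an unknown kernel).

1. *Localize.* Activate all level-$j_0$ cells. For $j=j_0,\dots,J$:
   - Run $\mathrm{Probe}\big(Kh_j,\ c_1\epsilon_j^2/\ell,\ \delta/(8(J-j+1)^2)\big)$. If it fails, use grid search.
   - Average $\lceil C_1\sigma^2\ell\epsilon_j^{-2}\rceil$ evaluations at each node of the active cells, and interpolate to obtain $\hat f_j$.
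   - Let $A_j$ be the set of points in active cells at which $\hat f_j\ge\max\hat f_j-5\epsilon_j$.
   - If $j<J$, the new active cells are the children of the active cells that meet $A_j$.
2. *Select.* In each active cell, interpolate again from $\lceil K\epsilon^{-2}\rceil$ new evaluations per node, and take a maximizer as the cell's *candidate*. Choose $\hat x$ among the candidates by median elimination, with accuracy $\epsilon/K$ and failure probability $1/K$.
3. *Certify.* Let $\hat m$ be the least nonnegative integer with $|A_J\cap\mathbb D|\le\epsilon^{-(\hat m+\eta)/2}$. If $\hat m\le d$ and at most $\ell\epsilon^{-2}$ evaluations have been used, run $\mathrm{Test}(s_{\hat m},\delta/(4d+4))$. If it passes, return $\hat x$.
4. *Fall back.* Run $\mathrm{Probe}(h_J,\ c_1(\epsilon/4)^2/\ell,\ \delta/4)$. If it passes, return $\hat x$. Otherwise use grid search.

Median elimination finds an $\epsilon'$-optimal arm among $n$ arms with probability $1-\gamma$, using $\mathcal O(n\epsilon'^{-2}\log(1/\gamma))$ evaluations (Even-Dar et al., 2006). Its analysis uses only sub-Gaussian concentration, so it applies here.

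Algorithm 1 is used for $\epsilon\le\epsilon_0(d,a,b,\sigma,\delta,\eta)$. For larger $\epsilon$ we run it with $\epsilon_0$.

**Theorem 3.3.** *Let $\delta,\eta\in(0,1)$. For a suitable $\epsilon_0$, the rule always terminates and is valid for $\mathcal S(a,b)$. For every regular kernel $k$,*
$$\limsup_{\epsilon\to0}\frac{\mathbb E_k\tau}{\sigma^2\epsilon^{-2}\log(1/\epsilon)}\le(1+2\eta)^3\,\frac{\bar m+2\eta}{\lambda_*}\log\frac1\delta+C(d,\eta).$$

The proof is in Appendix A.

**Summary of Proof Techniques.**

1. The probes stop a factor $K$ short of the target accuracy, so their poor dependence on $\delta$ affects only lower-order terms.
2. The high frequencies are grouped into boxes of side $1/w$. Boxes of large spectral mass are few, so together they cannot create a peak of height $\epsilon$.
3. The remaining boxes produce nearly independent values at random points of $[0,w]^d$. This is the alternative that the test rejects.

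### 3.2 Matching Lower Bound

A hidden component must be Lipschitz, so its values at nearby points are correlated. A rule that knew the correlation length might exploit it to gather evidence faster than $\lambda_*$. The next lemma shows that no rule can do so at all lengths at once.

Fix a smooth stationary kernel $\kappa$ with $\kappa(0)=1$ and support in $[-1,1]^d$, such as the normalized autocorrelation of a smooth bump. Let $g_r\sim GP(0,\kappa(\cdot/r))$.

**Lemma 3.4.** *For all $\Theta,\gamma>0$ there are $R,\rho_0>0$ with the following property. Let $0<\rho\le\rho_0$ and $r_0>0$. In any filtration, let $x_t$ be predictable, let $z_t\sim\mathcal N(0,1)$ be adapted and independent of the past, and let $\tau'\le\Theta/\rho$ be a stopping time. Put*
$$\Lambda_r=-\log\mathbb E_{g_r}\exp\sum_{t\le\tau'}\Big(\sqrt\rho\,z_t\,g_r(x_t)-\frac\rho2g_r(x_t)^2\Big),$$
*where the expectation is over $g_r$ alone. Then $\mathbb E\Lambda_r\le\lambda_*\rho\,\mathbb E\tau'+\gamma$ for some deterministic $r\in[r_0,Rr_0]$.*

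**Theorem 3.5.** *Let $k$ be regular, with $k\in\mathcal S(a',b')$ for some $a'<a$ and $b'<b$. For each $\epsilon$, take any rule that is valid for $\mathcal S(a,b)$. Then*
$$\liminf_{\epsilon\to0}\frac{\mathbb E_k\tau}{\sigma^2\epsilon^{-2}\log(1/\epsilon)}\ge\frac1{\lambda_*}\sum_{m=1}^d m\,p_m\log\frac{p_m}\delta .$$

**Sketch of Proof.** By pigeonhole, there is a length $r$ such that few pairs of queries lie at a distance comparable to $r$. At that length, $g_r$ looks to the rule like a family of independent arms, which gives Lemma 3.4. Adding a small multiple of $g_r$ to $f$ keeps the kernel in $\mathcal S(a,b)$ and makes the output wrong. The rule must therefore collect evidence $\log(p_m/\delta)$ against this alternative. The details are in Appendix B.

Now let $\eta\to0$ so slowly with $\delta$ that $C(d,\eta)=o(\log(1/\delta))$. The two theorems then match. For every kernel in Theorem 3.5, as $\epsilon\to0$ and then $\delta\to0$,
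$$\inf_{\text{valid rules}}\mathbb E_k\tau=\Big(\frac{\bar m}{\lambda_*}+o(1)\Big)\frac{\sigma^2}{\epsilon^2}\log\frac1\epsilon\,\log\frac1\delta, \tag{4}$$
and Algorithm 1 attains (4) without knowing $k$.

**Theorem 3.6.** *(i) If a rule is valid for $\bigcup_{a,b}\mathcal S(a,b)$, then $\mathbb P_k(\tau<\infty)\le\delta$ for every $k$ in this union.*

*(ii) Let $k$ be as in Theorem 3.5, and let $\delta<p_d$. Rules that are valid for $\mathcal G(a,b)$ satisfy $\mathbb E_k\tau=\Omega(\epsilon^{-2-d/2})$.*

**Remark 3.7 (Comparison with the known-kernel criterion).** In the notation of Wang, Wang and Wei (2026), their lower bound on the posterior variance shows that their certificate is at least $(\bar\eta_t^{1/2}+\bar\alpha_t^{1/2})\sigma/\sqrt{t+\sigma^2}$. Both $\bar\eta_t$ and $\bar\alpha_t$ are at least $(4-o(1))\log t$. Their criterion therefore needs at least $(32-o(1))\sigma^2\epsilon^{-2}\log(1/\epsilon)$ evaluations on every run. For fixed $\delta$, Algorithm 1 reaches this order with no kernel.

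## 4 Scope and Limitations

Formula (4) is an iterated limit, and the lower-order terms in our proof decay very slowly. Algorithm 1 is designed to identify the constant. We report no experiments and do not propose it for practical budgets. Validity holds on all of $\mathcal S(a,b)$, but on a kernel that is not regular the rule may resort to grid search. We assume Gaussian noise of known variance, and we have no closed form for $\lambda_*$.

## 5 Conclusions

Stationarity and a Lipschitz tail bound suffice for $(\epsilon,\delta)$-optimal stopping, and (4) gives the price. To leading order, the smoothness and length scales of the true kernel affect this price only through $\bar m$, and $a,b$ do not affect it at all. Locating the maximizer has lower-order cost. The leading term is spent on excluding a hidden oscillation, and it can be spent in a small cube unrelated to the maximizer.

## A Proofs of Section 3.1

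### A.1 The probe and the test

*Proof of Lemma 3.1.* Fix $\omega\ne0$, and condition on all coordinates of $u$ except one at which $|\omega_i|$ is largest. Then $u\cdot\omega/2$ is uniform on an interval of length $h\|\omega\|_\infty/6$. Hence, for every $\zeta>0$,
$$\mathbb P_u\big(|2\sin(u\cdot\omega/2)|\le\zeta\min(1,h\|\omega\|_\infty)\big)\le C\zeta .$$
Integrate against the measure $\min(1,h\|\omega\|_\infty)^6S(d\omega)$ and apply Markov's inequality. With probability at least $1-2C\zeta$ over $u$,
$$\operatorname{Var}(\Delta_uf\mid u)=\int\big(2\sin(u\cdot\omega/2)\big)^6S(d\omega)\ge\zeta^6V(h)/2 .$$
Take $\zeta=\gamma/(8C)$. If $V(h)>v$ and $c_0$ is small, the bound on the Gaussian density gives $\mathbb P(|\Delta_uf|\le q)\le\gamma/2$.

If instead $|\Delta_uf|>q$, passing requires a Gaussian random walk with drift at least $q/2$ and step variance $20\sigma^2$ to fall to $-20\sigma^2\log(2/\gamma)/q$. By the exponential martingale, this has probability at most $\gamma/2$. This proves (i).

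In (ii), not passing at step $n$ requires the accumulated noise to exceed $nq/8$ in absolute value. The Gaussian tail bound gives the claim. ∎

*Proof of Lemma 3.2.* At time $t$, the likelihood ratio of drift $\mathcal N(c,1)$ against zero drift is
$$e^{-\Psi(t,Y_t)}\exp\Big(\frac{cY_t}{1+t}-\frac{c^2t}{2(1+t)}\Big).$$
The expectation in the lemma therefore equals $\mathbb EM_T$, where
$$M_t=\cosh(cU_t)\,e^{-c^2t/(2+2t)},\qquad U_t=\frac{B_t}{1+t}.$$
We have $dU_t=(dB_t-U_t\,dt)/(1+t)$. By Itô's formula, the drift of $M$ is
$$-\frac{cU_t\sinh(cU_t)}{1+t}\,e^{-c^2t/(2+2t)}\le0 .$$
So $M$ is a nonnegative supermartingale with $M_0=1$. ∎

### A.2 Validity

**Lemma A.1.** *There is $c_1=c_1(d)\in(0,1]$ such that the following holds for small $\epsilon$. If $u\ge\epsilon^2$ and a stationary GP $g$ has roughness at most $c_1u^2/\ell$ at scale $h_j$, then*
$$\mathbb P\big(\|g-I_jg\|_\infty>u,\ \operatorname{Lip}g\le\ell\big)\le\epsilon .$$

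*Proof.* The operator $I_j$ is bounded on each cell and reproduces quadratics. Its error on $e^{i\omega\cdot x}$ is thus at most $C\min(1,h_j\|\omega\|_\infty)^3$. So $g(x)-I_jg(x)$ has variance at most $Cc_1u^2/\ell$. For small $c_1$, a union bound shows that the error is at most $u/2$ on a grid of mesh $\epsilon^3$, with probability $1-\epsilon$. When $\operatorname{Lip}g\le\ell$, the error is $C\ell$-Lipschitz, and $C\ell\epsilon^3\le u/2$. ∎

The next lemma allows us to treat sets chosen by the rule as fixed.

**Lemma A.2.** *Let $g$ be a centered continuous GP with variance at most $v$, independent of $f-g$. Condition on $f-g$ and on the history at a stopping time bounded by $n$, and let $\mu$ be the conditional mean of $g$. Then $\mathbb E\|\mu\|_\infty^2\le nv^2/\sigma^2$. For every compact set $A$ determined by that history, $\max_A|g-\mu|$ is conditionally stochastically dominated by $\max_A|g'|$, where $g'$ is an independent copy of $g$.*

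*Proof.* The successive conditional means form a martingale in the reproducing kernel Hilbert space $H$ of $g$. If $k_t$ is the conditional covariance, the next increment has conditional second moment
$$\frac{\|k_t(\cdot,x_{t+1})\|_H^2}{\sigma^2+k_t(x_{t+1},x_{t+1})}\le\frac v{\sigma^2}.$$
Since $\|\mu\|_\infty^2\le v\|\mu\|_H^2$, the first claim follows. Conditionally, $g-\mu$ is a centered GP whose covariance is dominated by that of $g$. Anderson's inequality gives the second claim. ∎

Fix $k\in\mathcal S(a,b)$. In this subsection, every $o(1)$ and $o_p(\epsilon)$ is uniform over this class. In particular, $\operatorname{Lip}f\le\ell$ with probability $1-o(1)$.

**Step 1: probes and localization.** Call a probe *wrong* if it passes although $V(h)>v$. The probes have deterministic parameters and use new noise. By Lemma 3.1, the probability that any probe is wrong is at most $\delta\pi^2/48+\delta/4<\delta/2$. We exclude this event.

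Choose $C_1$ so that, with probability $1-\epsilon^{d+3}$, we have $|\hat f_j-I_jf|\le\epsilon_j$ on the active cells in every round. By Lemma A.1, with probability $1-o(1)$ we also have $\|f-I_jf\|_\infty\le\epsilon_j$ in every round whose probe passes. By induction on $j$, these two bounds give
$$\{f\ge f^*-\epsilon_j\}\subseteq A_j\subseteq\{f\ge f^*-9\epsilon_j\}. \tag{5}$$

Grid search errs with probability $o(1)$. If the last probe passes, Lemma A.1 gives $\|f-I_Jf\|_\infty\le\epsilon/4$ with probability $1-o(1)$. The candidate of a cell containing a maximizer then has regret at most $\epsilon/2+o_p(\epsilon)$, and so does $\hat x$.

It remains to treat stopping by the test. We may assume that
$$V(Kh_J)\le v:=c_1\epsilon_J^2/\ell\le16K^2\epsilon^2/\ell,$$
since otherwise the test is reached only after a wrong probe. When the test is run there are at most $\ell$ active cells, because each cost at least $\epsilon^{-2}$ evaluations during selection.

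**Step 2: splitting the spectrum.** Let $f_0$ be the part of $f$ with $\|\omega\|_\infty\le1/(Kh_J)$. The rest of the spectrum has mass at most $v$. Partition it, symmetrically about the origin, by a grid of boxes of side $1/w$. Call a box *heavy* if its mass exceeds $v/\sqrt\ell$. Let $f_1$ collect the heavy boxes and $f_2$ the others. Then $f=f_0+f_1+f_2$ with independent terms. Write $v_2$ for the variance of $f_2$.

The roughness of $f_0$ at scale $h_J$ is at most $K^{-6}v$. By Anderson's inequality, $f_0$ inherits the Lipschitz tail of $f$. Lemma A.1 with $u=\epsilon_J/K^3$ gives
$$\|f_0-I_Jf_0\|_\infty=o_p(\epsilon). \tag{6}$$

The contribution of a heavy box with center $\omega_0$ and mass $v'$ is $e^{i\omega_0\cdot x}$ times a field with frequencies at most $1/w$. After rescaling space by $w$, every derivative of that field has second moment at most $v'$. By Sobolev embedding, its expected supremum on a cube of side $w$ is at most $C\sqrt{v'}$. There are at most $\sqrt\ell$ heavy boxes. By Cauchy–Schwarz, the expected supremum of $|f_1|$ on such a cube is at most $C\ell^{1/4}\sqrt v=o(\epsilon)$. By the Borell–TIS inequality, the supremum exceeds its mean by $\ell^{1/4}\sqrt v$ with probability at most $e^{-\sqrt\ell/2}$.

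Any $\ell$ cells of level $J$ are covered by $\ell^{\mathcal O(1)}$ cubes of side $w$. So $\max|f_1|=o_p(\epsilon)$ on any fixed union of $\ell$ cells.

**Step 3: the regret is controlled by $v_2$.** Apply Lemma A.2 to $f_1$ and to $f_2$ at the end of selection, truncated at $n=\lfloor\ell\epsilon^{-2}\rfloor$. Since $nv^2=o(\epsilon^2)$, both conditional means are $o_p(\epsilon)$ in supremum norm. Step 2 and Gaussian union bounds now give the following whenever the test is run.

- On the active cells, $\max|f_1|=o_p(\epsilon)$.
- On the at most $(3^d+1)\ell$ nodes and candidates, $\max|f_2|=o_p(\epsilon)$, because $v\log\ell=o(\epsilon^2)$.
- On $A_J\cap\mathbb D$, $\max|f_2|\le\sqrt{v_2(\hat m+2\eta)\ell}+o_p(\epsilon)$. The union bound here fails with probability at most $2\epsilon^{\eta/2}$.

Let $x^\circ\in\mathbb D$ be nearest to a maximizer. Its regret is at most $d\epsilon/\ell$, so $x^\circ\in A_J$ by (5). Take an active cell containing $x^\circ$, and let $x'$ be its candidate. This cell does not depend on the selection noise. By (6) and the first two bounds, the interpolant estimated on it equals $f_0+o_p(\epsilon)$ uniformly. Up to terms $o_p(\epsilon)$, we therefore have
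$$f(\hat x)\ge f(x')=f_0(x')\ge f_0(x^\circ)=f^*-f_2(x^\circ).$$
If $v_2<(1+\eta)^2s_{\hat m}^2$, the third bound gives
$$f^*-f(\hat x)\le\frac{1+\eta}{1+2\eta}\,\epsilon+o_p(\epsilon). \tag{7}$$

**Step 4: a large $v_2$ rarely passes the test.** Fix $m\le d$, write $s=s_m$, and suppose $v_2\ge(1+\eta)^2s^2$. Consider $\mathrm{Test}(s,\gamma)$ run on its own, with its $n_\eta K$ points $X_i$ drawn in advance.

Let $k_2$ and $S_2$ be the kernel and spectral measure of $f_2$. For $i\ne i'$,
$$\mathbb E\,k_2(X_i-X_{i'})^2=\iint\prod_{n=1}^d\operatorname{sinc}^2\frac{w(\omega_n-\omega_n')}2\,S_2(d\omega)S_2(d\omega')\le\frac{Cv^2}{\sqrt\ell}.$$
The inequality holds because each box has $S_2$-mass at most $v/\sqrt\ell$, and the suprema of the product over the boxes have a bounded sum.

Regard $f_2(x)$ as a vector in its Gaussian Hilbert space. The left side above is then the squared Hilbert–Schmidt norm of $\mathbb E_X[f_2(X)\otimes f_2(X)]$. If $\Pi$ projects onto the span of the values at the $d+1$ base points, it follows that $\mathbb E_X\|\Pi f_2(X)\|^2\le Cv\ell^{-1/4}$.

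The covariance matrix of $(f_2(X_i))_i$, given the values of $f_2$ at the base points, has entries
$$k_2(X_i-X_{i'})-\langle\Pi f_2(X_i),\Pi f_2(X_{i'})\rangle .$$
Its expected distance from $v_2I$ in operator norm is therefore at most $Cn_\eta Kv\ell^{-1/4}=o(s^2)$. So it dominates $s^2I$ with probability $1-o(1)$ over the points.

For such points we can write $f(X_i)=\chi_i+s\theta_i$. Here the $\theta_i$ are i.i.d. $\mathcal N(0,1)$ and independent of $(\chi_i)_i$ and of the values of $f$ at the base points. Condition on the latter quantities and on the past of the test. The drift of the $i$th path then has the law in Lemma 3.2, with $c=(\chi_i-\hat p(X_i))/s$. Hence the exponential of the score is a supermartingale. By Ville's inequality, the test passes with probability at most $\gamma+o(1)$.

Given $f$, the outcome of a test with fixed parameters is independent of the earlier stages. A union bound over $m=0,\dots,d$ shows that the rule stops by the test while $v_2\ge(1+\eta)^2s_{\hat m}^2$ with probability at most $\delta/4+o(1)$.

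Together with Step 1 and (7), the error probability is at most $3\delta/4+o(1)$. This is at most $\delta$ for $\epsilon\le\epsilon_0$. ∎

### A.3 Expected cost

**Lemma A.3.** *For a regular kernel, the expected number of level-$j$ cells that contain a $9\epsilon_j$-optimal point is bounded in $j$.*

*Proof.* Write $h=h_j$, and let $M$ be the largest absolute second partial derivative of $f$ on $D$. Consider a cell with center $z$. Let $F$ be the set of coordinates in which it does not touch the boundary of $D$, and put $G=(\partial_if(z))_{i\in F}$.

If the cell contains a $9h^2$-optimal point $x$, comparing $f(x)$ with $f(x\pm he_i)$ for $i\in F$ gives $\|G\|\le C(1+M)h$.

Regress $f$ on $G$, and let $M'$ be the analogue of $M$ for the residual. Then $M'$ is independent of $G$, and $|M-M'|\le C\|G\|$ because $k\in C^4$ and $G$ is nondegenerate. For small $h$, the event thus implies $\|G\|\le C(1+M')h$. Since $G$ has a bounded density, its probability is at most $Ch^{|F|}\,\mathbb E(1+M')^{|F|}\le Ch^{|F|}$. At most $2^dh^{-|F|}$ cells have a given $F$. ∎

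Fix a regular $k$. For small $\epsilon$ the rule never uses more than $\epsilon^{-d-3}$ evaluations, so events of probability $\mathcal O(\epsilon^{d+3})$ can be ignored. In particular, we may assume $\|f\|_{C^{2,\alpha}}\le\ell$.

**Step 1: localization and selection.** We have $h_j^\alpha\le e^{-c\sqrt\ell}$ for $j\ge j_0$, where $c>0$. Thus $\|f-I_jf\|_\infty\le C\ell h_j^{2+\alpha}\le\epsilon_j$, and we may assume (5).

Every probe at level $j$, including the last one, has $q\ge\epsilon_j\ell^{-\mathcal O(1)}$. It therefore satisfies $|\Delta_uf|\le C\ell(Kh_j)^{2+\alpha}\le q/4$. By Lemma 3.1(ii), it fails with probability at most $2\exp(-\epsilon^{-1/2})$, and its expected cost is $\mathcal O(q^{-2}\log(2/\gamma))$. So grid search can be ignored.

Round $j_0$ costs $\epsilon^{-o(1)}$. By Lemma A.3, each later round has expected cost $\mathcal O(\ell\epsilon_j^{-2}(J-j+1)^{17})$. These costs sum to $\mathcal O(\ell\epsilon^{-2}/K^2)$. Selection has expected cost $\mathcal O(K^3\epsilon^{-2})$. Both totals are $o(\ell\epsilon^{-2})$.

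By (2) and (5), $|A_J\cap\mathbb D|\le C_f\,\ell^{\mathcal O(1)}\epsilon^{-m(f)/2}$ with $C_f$ almost surely finite. So with probability $1-o(1)$, the test is run and $\hat m\le m(f)$.

**Step 2: the test.** Let $\psi(u)$ and $\vartheta(u)$ be the means of $\Psi(T_\eta,Y_{T_\eta})$ and of $T_\eta$ under drift $u$. Since $T_\eta$ is bounded, both are continuous by Girsanov's formula, and both are $\mathcal O(1+u^2)$. Also $\vartheta(0)<(1+\eta)\psi(0)/\lambda_*$.

The affine interpolation error of $f$ on $[0,w]^d$ is at most $C\ell w^2=o(s)$. Given $f$, the drift $U$ of each path therefore satisfies $\mathbb EU^2\le C(d)/t_\eta$ for small $\epsilon$. A batch has mean score $n_\eta\mathbb E\psi(U)$. Its mean cost is at most
$$\rho^{-1}\big[(d+1)(t_\eta+\rho)+n_\eta(\mathbb E\vartheta(U)+\rho)\big].$$
Choose $t_\eta$ large, and then $n_\eta$ large. For small $\epsilon$, the mean score is then bounded below by a positive constant, and the mean cost is at most $(1+2\eta)/(\rho\lambda_*)$ times the mean score.

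Given $f$, the batches are i.i.d., and their scores are at most $C(d,\eta)$. The final score is thus at most $\log(1/\gamma)+C(d,\eta)$. By Wald's identity, the conditional expected cost of the test is at most
$$\frac{(1+2\eta)^3(\hat m+2\eta)\,\sigma^2\ell}{\lambda_*\epsilon^2}\Big(\log\frac{4d+4}\delta+C(d,\eta)\Big). \tag{8}$$
The expected number of batches is $\mathcal O(1)$, so the test fails to pass with probability $\mathcal O(1/K)$.

The last probe is therefore reached with probability $o(1)$, and its conditional expected cost is $\mathcal O(\ell\epsilon^{-2})$. Whenever the test is run we have $\hat m\le d$, and $\hat m\le m(f)$ with probability $1-o(1)$. Taking expectations in (8) completes the proof of Theorem 3.3. ∎

## B Proofs of Section 3.2

### B.1 Proof of Lemma 3.4

The inequality
$$\mathbb E\Psi(T,B_T)\le\lambda_*\mathbb ET \tag{9}$$
holds for bounded stopping times of any filtration in which $B$ is a Brownian motion. To see this, round $T$ up to a finite grid. On that grid, backward induction gives a maximizer of $\mathbb E[\Psi(T,B_T)-\lambda_*T]$ that depends on $B$ alone. Then refine the grid.

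In this proof, constants may depend on $\Theta$, $d$ and $\kappa$. Fix a large $M$ and a small $\beta$, and assume $\rho\le\beta$. For a given $r$, write $\kappa((x-x')/r)=\langle\phi(x),\phi(x')\rangle$ with unit vectors $\phi(x)$ in a Hilbert space. For a set $U\subseteq\{1,\dots,\tau'\}$, put
$$Z_U=\sqrt\rho\sum_{t\in U}z_t\phi(x_t),\qquad \Sigma_U=\Big(I+\rho\sum_{t\in U}\phi(x_t)\otimes\phi(x_t)\Big)^{-1}.$$
Tilt the law of $g_r$ by the terms $t\in U$ of the exponent in $\Lambda_r$. The result is a GP with mean $\langle\Sigma_UZ_U,\phi(x)\rangle$ and covariance $\langle\phi(x),\Sigma_U\phi(x')\rangle$. Its mean is bounded by $\|Z_U\|$ and its variance by $1$.

If membership in $U$ is predictable, then
$$\mathbb E\|Z_U\|^2=\rho\,\mathbb E|U|,\qquad \mathbb E\max_n\|Z_{U\cap[1,n]}\|^4\le C\,\mathbb E(\rho|U|)^2. \tag{10}$$
The second bound follows by realizing the $z_t$ as Brownian increments and applying the Burkholder–Davis–Gundy inequality.

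**Step 1: independent rooms.** Tile space by cubes of side $Mr$, with an independent uniform shift. Call the concentric cubes of side $(M-1)r$ *rooms*. Let $U$ be the set of times whose query lies in a room, and let $U'$ be the remaining times. Then $\rho\,\mathbb E|U'|\le d\Theta/M$.

Apply Jensen's inequality under the law tilted by $U$. It shows that including $U'$ increases $\Lambda_r$ by at most
$$\|Z_{U'}\|\,\|Z_U\|+\tfrac12\rho|U'|\,(1+\|Z_U\|^2).$$
By (10) and Cauchy–Schwarz, this has mean at most $CM^{-1/2}$. The restrictions of $g_r$ to different rooms are independent. So the contribution of $U$ to $\Lambda_r$ is a sum over rooms.

**Step 2: early visits.** Call the first $n_0=\lceil\beta/\rho\rceil$ visits to each room *early*. Let $\zeta$ be the maximum of $\|Z_E\|$ over all rooms and all initial segments $E$ of their early visits. Since $\rho n_0\le2\beta$, summing (10) over rooms gives $\mathbb E\zeta^4\le C\beta$.

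By the chain rule, the conditional expected contribution of an early visit is
$$\mathrm{KL}\big(\mathcal N(0,1)\,\big\|\,\mathcal N(\sqrt\rho\,\mu,\,1+\rho v')\big)\le\tfrac12(\rho^2+\rho\mu^2),$$
where $|\mu|\le\zeta$ and $0\le v'\le1$. All early visits together thus contribute at most $C\beta^{1/2}$ in expectation.

**Step 3: later visits.** Consider a room $c$ whose set $E$ of $n_0$ early visits is complete. Choose an *anchor* $x^c$ uniformly among these visits, using independent randomness. For each later visit $t$ to the room, put
$$\mu_t=\langle\Sigma_EZ_E,\phi(x_t)\rangle,\qquad a_t=\langle\Sigma_E^{1/2}\phi(x_t),\phi(x^c)\rangle .$$
Under the law tilted by $E$, we have $g_r(x_t)=\mu_t+a_t\theta+g'_t$. Here $\theta\sim\mathcal N(0,1)$, and the $g'_t$ are centered, independent of $\theta$, and have variance at most $1-a_t^2$.

With sums over the later visits to $c$, define
$$T_c=\rho\sum a_t^2,\qquad W_c=\sqrt\rho\sum a_tz_t,\qquad b_c=\rho\sum a_t\mu_t .$$
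These are zero for rooms with no later visits. Apply Jensen's inequality to $g'$ and integrate over $\theta$ exactly. The later visits to $c$ contribute at most
$$\Psi(T_c,W_c-b_c)-\sqrt\rho\sum z_t\mu_t+\frac\rho2\sum(\mu_t^2+1-a_t^2). \tag{11}$$

We have $\Psi(T_c,W_c-b_c)\le\Psi(T_c,W_c)+|b_cW_c|$. The $a_t$ are predictable, so the Dambis–Dubins–Schwarz theorem represents $W_c$ as a Brownian motion at the bounded stopping time $T_c$. By (9),
$$\sum_c\mathbb E\Psi(T_c,W_c)\le\lambda_*\sum_c\mathbb ET_c\le\lambda_*\rho\,\mathbb E\tau' .$$
Next, $\sum_c|b_c|\le\Theta\zeta$ and $\sum_c\mathbb EW_c^2\le\Theta$. Hence $\mathbb E\sum_c|b_cW_c|\le C\beta^{1/4}$. The second term of (11) has mean zero, and the terms $\mu_t^2$ contribute at most $C\beta^{1/2}$.

Finally, $\|I-\Sigma_E^{1/2}\|\le\beta$, so
$$1-a_t^2\le2\big(1-\kappa((x_t-x^c)/r)\big)+2\beta .$$
This is at most $C/M+2\beta$ unless $r/M<\|x_t-x^c\|_\infty\le Mr$. Let $P_r$ be the number of ordered pairs of times whose queries are at a distance in $(r/M,Mr]$. The run does not depend on the anchors. Averaging over them bounds the expected number of exceptional visits by $\mathbb EP_r/n_0$.

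**Step 4: choice of $r$.** Collecting the terms,
$$\mathbb E\Lambda_r\le\lambda_*\rho\,\mathbb E\tau'+C\big(M^{-1/2}+\beta^{1/4}\big)+\rho^2\,\mathbb EP_r/\beta .$$
For $r=M^{2i}r_0$ with $i=1,\dots,n$, the intervals $(r/M,Mr]$ are disjoint. There are at most $(\Theta/\rho)^2$ pairs in all, so one of these values of $r$ has $\rho^2\mathbb EP_r\le\Theta^2/n$. Choose $M$ and $\beta$, and then $n$, so that the error is at most $\gamma$. The lemma holds with $R=M^{2n}$ and $\rho_0=\beta$. ∎

### B.2 Proof of Theorem 3.5

Terms with $p_m\le\delta$ are nonpositive, so fix $m\ge1$ with $p_m>\delta$. Fix $\eta,\Theta,\gamma>0$, and put
$$s=\frac{(1+\eta)\epsilon}{\sqrt{m\ell}},\qquad\rho=\frac{s^2}{\sigma^2},\qquad N=\lfloor\Theta/\rho\rfloor,\qquad\tau'=\min(\tau,N).$$
Let $f\sim GP(0,k)$ and $\tilde f=\sqrt{1-s^2}\,f$, and let $g_r$ be independent of $f$. Let $G$ be the event $\{m(f)=m\}$.

Let $Q_0$ and $Q_1$ be the joint laws, given $G$, of $f$, $g_r$, the rule's randomization and the first $N$ observations. Under $Q_0$ the objective is $\tilde f$, and under $Q_1$ it is $\tilde f+sg_r$. Queries after $\tau$ are made at a fixed point.

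The divergence between $Q_0$ and the corresponding law for the objective $f$ is $\mathcal O(Ns^4)=o(1)$. Under $Q_0$, the run does not depend on $r$. Apply Lemma 3.4 to this run, with $z_t=(y_t-\tilde f(x_t))/\sigma$ and $r_0=\epsilon\ell$, and fix the resulting $r$.

**Step 1: the alternative lies in $\mathcal S(a,b)$.** The GP $\tilde f+sg_r$ is stationary with unit variance. Since $f$ is almost surely nonconstant, $da>da'\ge1$. The required tail bound is therefore trivial for $L\le L_0:=b\sqrt{\log(da)}$, and $L_0>0$.

The derivatives of $sg_r$ have variance $\mathcal O(s^2/r^2)=\mathcal O(\ell^{-3})$ and expected supremum $\mathcal O(1/\ell)$. By the Borell–TIS inequality, for small $\epsilon$ and all $L>L_0$,
$$\mathbb P\big(\operatorname{Lip}(sg_r)>(1-b'/b)L\big)\le d(a-a')e^{-L^2/b^2}.$$
Adding the bound $\mathbb P(\operatorname{Lip}\tilde f>Lb'/b)\le da'e^{-L^2/b^2}$ proves the claim.

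**Step 2: under the alternative, early outputs are wrong.** Let $F$ be the event that $\tau\le N$ and $\hat x$ is $\epsilon$-optimal for $\tilde f+sg_r$.

Under $Q_0$, the field $g_r$ is independent of $f$ and of the run. Hence $sg_r(\hat x)=o_p(\epsilon)$. The $m$-dimensional face containing $x^*$ has $\epsilon^{-m/2+o(1)}$ points within distance $\sqrt\epsilon/\ell$ of $x^*$ that are $r$-separated in the supremum norm. At these points $\tilde f\ge\max\tilde f-o_p(\epsilon)$, because the gradient along the face vanishes at $x^*$. The values of $g_r$ there are i.i.d. standard normal. So the largest value of $sg_r$ among them is $(1+\eta+o_p(1))\epsilon$, and $Q_0(F)\to0$.

Let $H_t$ be $\mathrm{KL}(Q_1\|Q_0)$ when only the first $t$ observations are retained. We have $\mathbb E_{Q_0}e^{g_r(x_{t+1})^2/4}=\sqrt2$. The chain rule and the Donsker–Varadhan inequality give
$$H_{t+1}=H_t+\frac\rho2\,\mathbb E_{Q_1}g_r(x_{t+1})^2\le H_t+2\rho(H_t+1).$$
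Thus $H_N\le e^{2\Theta}$, and
$$Q_1(F)\le\frac{H_N+\log2}{\log(1/Q_0(F))}\to0 .$$
By Step 1 and validity, $Q_1(\tau\le N)\le\delta/p_m+o(1)$.

**Step 3: change of measure.** Integrate out $g_r$ and stop at $\tau'$. The divergence $\mathrm{KL}(Q_0\|Q_1)$ of the resulting laws is exactly $\mathbb E_{Q_0}\Lambda_r$. Put $\pi=Q_0(\tau\le N)$. Lemma 3.4 and the data processing inequality give
$$\lambda_*\rho\,\mathbb E_{Q_0}\tau'+\gamma\ \ge\ \pi\log\frac{1}{\delta/p_m+o(1)}+\pi\log\pi+(1-\pi)\log(1-\pi).$$

Suppose that $\rho\,\mathbb E_k[\tau\mid G]\to c<\infty$ along a sequence $\epsilon\to0$. The runs on $f$ and $\tilde f$ are within $o(1)$ in total variation. Hence $\limsup\rho\,\mathbb E_{Q_0}\tau'\le c$, and Markov's inequality gives $\liminf\pi\ge1-c/\Theta$.

Letting $\Theta\to\infty$ and $\gamma\to0$ yields $\lambda_*c\ge\log(p_m/\delta)$. Letting $\eta\to0$,
$$\liminf_{\epsilon\to0}\frac{\mathbb E_k[\tau\mid G]}{\sigma^2\epsilon^{-2}\ell}\ge\frac m{\lambda_*}\log\frac{p_m}\delta .$$
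Multiply by $p_m$ and sum over $m$. ∎

### B.3 Proof of Theorem 3.6

(i) Fix $N$, and put $f'=\sqrt{1-s^2}\,f+sg_r$. Its kernel lies in the union for all $s\in(0,1)$ and $r>0$. Compare the first $N$ steps of the runs on $f$ and on $f'$, jointly with $(f,g_r)$. In the run on $f$, the field $g_r$ is independent of the queries. So the divergence of that run from the other is at most $CNs^2$, uniformly in $r$.

In the run on $f$, the value $g_r(\hat x)$ is standard normal, while $\max g_r\to\infty$ in probability as $r\to0$. The probability that $\tau\le N$ and $\hat x$ is $\epsilon$-optimal for $f'$ therefore tends to zero. Pinsker's inequality and validity give $\mathbb P_k(\tau\le N)\le\delta+Cs\sqrt N$. Let $s\to0$ and then $N\to\infty$.

(ii) We adapt the hidden-bump argument of certified Lipschitz optimization (Bachoc et al., 2021) to a Gaussian prior. Suppose $\mathbb E_k\tau=o(\epsilon^{-2-d/2})$ along a sequence. Choose $N=o(\epsilon^{-2-d/2})$ with $\mathbb P_k(\tau\le N)\to1$, and let $M\to\infty$ sufficiently slowly.

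At each point of a shifted lattice of spacing $\sqrt\epsilon$, place a cone of radius $M^2\epsilon$ and height $\pm M\epsilon$, with signs alternating between neighbors. Let $\varphi$ be the sum of the cones. With an independent $\theta\sim\mathcal N(0,1)$, put
$$f'=\sqrt{1-\varphi^2}\,f+\theta\varphi .$$
This GP has unit variance, and $\operatorname{Lip}(f'-f)\le o(1)\,(\|f\|_\infty+\operatorname{Lip}f+|\theta|)$. As in Step 1 of Appendix B.2, its kernel lies in $\mathcal G(a,b)$.

Under a uniform shift, a given point lies in the support of $\varphi$ with probability at most $CM^{2d}\epsilon^{d/2}$. Consider the first $N$ steps of the two runs, jointly with $(f,\theta)$. Averaged over the shift, the divergence of the run on $f$ from the run on $f'$ is at most $CNM^{2+2d}\epsilon^{2+d/2}=o(1)$. We can therefore fix a shift for which this divergence is $o(1)$ and for which $\varphi(\hat x)=0$ with probability $1-o(1)$ in the run on $f$.

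When $\varphi(\hat x)=0$ we have $f'(\hat x)\le f^*$. If $m(f)=d$, then for small $\epsilon$ some cone with the sign of $\theta$ has its apex in $D$ within $\mathcal O(\sqrt\epsilon)$ of $x^*$. At that apex, $f'\ge f^*+M|\theta|\epsilon-\mathcal O_p(\epsilon)$. So the rule errs on $f'$ with probability at least $p_d-o(1)>\delta$, which contradicts validity. ∎
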